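# NONCONVEX MINIMAX CURRICULUM LEARNING WITH EXTRAPOLATED LOSSES AND A SHARP LIMIT FOR MYOPIC TEACHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In minimax curriculum learning (MCL), a teacher picks each batch by approximately maximizing its loss plus its submodular diversity, and a student takes a gradient step on it. We determine what this scheme can achieve when the losses are not convex. We give a single-loop algorithm whose teacher works on extrapolated losses. For smooth losses, it reaches in $O(\epsilon^{-4})$ steps a model that is $\epsilon$-stationary for a mixture of batches, and this mixture solves the teacher's problem at that model within a factor arbitrarily close to $1-1/e$. The factor is optimal, the rate is that of gradient descent with an exact teacher, and the result extends to nonsmooth losses. We then show that teachers who see only the current losses have a sharp threshold at $1-\Omega\approx0.433$, where $\Omega e^{\Omega}=1$. One such teacher attains this ratio and makes SGD converge. For every efficient one with a larger ratio, including greedy, there is a smooth problem without bad stationary points on which noise-perturbed SGD stays at an arbitrarily high loss for a time exponential in the inverse step size.

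## 1 INTRODUCTION

Curriculum learning (Bengio et al., 2009) and self-paced learning (Kumar et al., 2010) train a model on a changing sequence of subsets of the data. Minimax curriculum learning (Zhou & Bilmes, 2018) chooses subsets that are both hard and diverse. Let $V$ be a set of $n$ samples with losses $L_i:\mathbb R^m\to\mathbb R_+$, and let $F:2^V\to\mathbb R_+$ be normalized, monotone and submodular. A *batch* is a set of exactly $k$ samples. Each stage of MCL addresses

$$\min_{w\in\mathbb R^m} g(w),\qquad g(w)\triangleq\max_{|A|=k}G(A,w),\qquad G(A,w)\triangleq L_A(w)+\lambda F(A),\tag{1}$$

where $L_A=\sum_{i\in A}L_i$. The inner problem is NP-hard, so MCL alternates greedy selection with gradient steps.

Zhou & Bilmes analyze this loop for strongly convex losses, assuming that it runs to convergence. Convergence means that the student's gradient vanishes while the teacher's choice is approximately optimal. Mixtures of batches must be allowed, since minimizers of $g$ can lie at kinks. We therefore call a model $w$ and a distribution $\mu$ on batches an *$(\alpha,\epsilon)$-equilibrium* if

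$$\|\mathbb E_{A\sim\mu}\nabla L_A(w)\|\le\epsilon,\qquad \mathbb E_{A\sim\mu}G(A,w)\ge\alpha\, g(w)-\epsilon.\tag{2}$$

The largest empirical gains of MCL are on deep networks, which this analysis does not cover. Its authors expected noise-perturbed SGD to reach an approximate local solution in polynomial time, and left this open. Adibi et al. (2022) later gave a general theory of convex-submodular minimax problems. It also relies on convexity.

Work on nonconvex minimax optimization does not fill the gap. With exact inner maximization, gradient descent finds a near-stationary point in $O(\epsilon^{-4})$ steps (Davis & Drusvyatskiy, 2019; Jin et al., 2020). With inexact maximization, the bounds on the squared gradient keep a term proportional to the inner error, however long one trains (Sinha et al., 2018; Jin et al., 2020). In MCL that error can be a constant fraction of the objective. Mangoubi & Vishnoi (2021) and Fiez et al. (2022) obtain convergence against restricted adversaries, without comparing them to the global maximum. For general nonconvex-nonconcave problems, even first-order stationarity needs exponentially many queries (Bernasconi et al., 2026).

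The difficulty is that an approximate teacher need not define a continuous objective. The student makes progress on one batch, and the progress can be undone when the teacher finds a better batch that it had overlooked.

### 1.1 Our Approach

We change the teacher's input. Let $\ell(w)=(L_i(w))_{i\in V}$. After a step from $w_{t-1}$ to $w_t$, the teacher solves its problem for the losses

$$\ell(w_{t-1})+\frac1\theta\big(\ell(w_t)-\ell(w_{t-1})\big),\tag{3}$$

extrapolated $1/\theta$ steps ahead. The teacher's optimal value is convex in the loss vector, even though it is not convex in $w$. An upper bound at the distant point (3) therefore gives an upper bound at $\ell(w_t)$, with the approximation error multiplied by $\theta$. Theorem 1 and Corollary 1 use this to compute equilibria with the optimal ratio $1-1/e$.

Looking beyond the current losses is necessary. Theorems 2 and 3 show that the best ratio compatible with convergent SGD is otherwise exactly $1-\Omega$. Above it, a chain of indistinguishable instances forces the teacher's choices to circulate around a triangle of loss vectors. We turn this circulation into a trap for SGD.

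The student's update and its regret analysis come from the online-to-nonconvex conversion of Cutkosky et al. (2023). Controlling two averages by online learning follows Abernethy et al. (2011), and using an approximation algorithm to certify a convex bound is related to Kakade et al. (2009). Loss changes have served as curriculum heuristics (Graves et al., 2017; Zhou et al., 2020), and anticipation has been used to stabilize game dynamics (Shamma & Arslan, 2005). Our lower bound builds on hidden-set arguments (Nemhauser & Wolsey, 1978; Vondrák, 2013). Its closest predecessor is the iterated construction of Dughmi & Vondrák (2011) for truthful mechanisms. There the submodular function is private, whereas our teacher may adapt to $F$ arbitrarily.

## 2 MINIMAX CURRICULUM LEARNING WITH EXTRAPOLATED LOSSES

For $z\in\mathbb R^n$, write $z(A)=\sum_{i\in A}z_i$. Let $F(i|S)=F(S\cup\{i\})-F(S)$ and $F^*=\max_{|A|=k}F(A)$.

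We assume that every batch loss has a measurable gradient field with $\|\nabla L_A\|\le M$ and

$$L_A(w')-L_A(w)=\int_0^1\langle\nabla L_A(w+x(w'-w)),\,w'-w\rangle\,dx.\tag{4}$$

Smoothness is not required. The student may use unbiased gradient estimates with second moment at most $M^2$.

Algorithm 1 runs $K$ blocks of $T$ steps. As in MCL, a step evaluates the losses once, selects one batch and computes one gradient. The vector $z_t$ is (3) multiplied by $\theta_t$, so $\theta_t=0$ is allowed. The symbol $\Pi$ denotes Euclidean projection.

> **Algorithm 1** Extrapolated MCL
>
> **input:** $w_0,\delta,T,K$
> 1. $D\leftarrow\delta/T$; $\Lambda\leftarrow DM$; $A_0\leftarrow\mathrm{SubmodularMax}(\ell(w_0),\lambda)$; $U_0\leftarrow G(A_0,w_0)+\Lambda$.
> 2. **for** $t=1,\dots,KT$ **do** Steps 3–9:
> 3. If $t$ starts a block, $\Delta_t\leftarrow0$ and $s_t\leftarrow0$.
> 4. $w_t\leftarrow w_{t-1}+\Delta_t$; $\theta_t\leftarrow s_t\Lambda/U_{t-1}$.
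> 5. $z_t\leftarrow\ell(w_t)-(1-\theta_t)\ell(w_{t-1})$; $A_t\leftarrow\mathrm{SubmodularMax}(z_t,\theta_t\lambda)$.
> 6. $U_t\leftarrow(1-\theta_t)U_{t-1}+z_t(A_t)+\theta_t(\lambda F(A_t)+\Lambda)$.
> 7. $r_t\leftarrow(G(A_t,w_{t-1})+\Lambda)/U_{t-1}-1$.
> 8. Draw $\tilde w_t$ uniformly from $[w_{t-1},w_t]$, and obtain an estimate $q_t$ of $\nabla L_{A_t}(\tilde w_t)$.
> 9. $\Delta_{t+1}\leftarrow\Pi_{\|\cdot\|\le D}\big(\Delta_t-\frac{D}{M\sqrt T}q_t\big)$; $s_{t+1}\leftarrow\Pi_{[0,1]}\big(s_t-\frac{r_t}{\sqrt T}\big)$.
>
> **output:** for a uniformly random block $\mathcal I$, the model $\hat w$ at its start and the empirical distribution $\mu$ of $(A_t)_{t\in\mathcal I}$.

The student performs SGD with clipped momentum. The teacher keeps a target value $U_t$. It extrapolates further when its batches exceed the target, and less when they fall short.

### 2.1 Submodular Maximization

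Extrapolated losses can be large and of either sign, so the subroutine must lose nothing on the linear term. We say that it has *benchmark* $B$ if, for all $z\in\mathbb R^n$ and $\nu\ge0$, the batch $A=\mathrm{SubmodularMax}(z,\nu)$ satisfies

$$z(A)+\nu F(A)\ge z(O)+\nu B(O)\qquad\text{for every batch }O.\tag{5}$$

Define $g_B(w)=\max_{|O|=k}[L_O(w)+\lambda B(O)]$. Known algorithms supply two benchmarks.

**Proposition 1.** *(i) Running $k$ greedy steps on $z+\frac\nu2F$ gives $B=F/2$, and $g_B\ge g/2$.*

*(ii) For fixed $\gamma\in(0,0.1]$, a polynomial-time algorithm gives $B=(1-1/e)F-\gamma F^*$ with high probability, and $g_B\ge(1-1/e-\gamma)g$.*

The proof is in Appendix 4.1.

### 2.2 Convergence Analysis

**Theorem 1.** *(Convergence without convexity) Suppose that Eqs. (4) and (5) hold and $g_B\ge g/2$. Let $\delta,\epsilon>0$, $T\ge36M^2/\epsilon^2$ and $K\ge2g(w_0)/(\delta\epsilon)$. For the output block, put*

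$$\bar\nabla=\frac1T\sum_{t\in\mathcal I}\nabla L_{A_t}(\tilde w_t),\qquad\zeta=\Big(-\frac1T\sum_{t\in\mathcal I}r_t\Big)_+.$$

*Then $\|\tilde w_t-\hat w\|\le\delta$ for all $t\in\mathcal I$, and*

$$\mathbb E\big[\|\bar\nabla\|+M\zeta\big]\le\epsilon,\qquad\mathbb E_{A\sim\mu}G(A,\hat w)\ge(1-\zeta)\,g_B(\hat w)-4\delta M.\tag{6}$$

*Proof.* We first show by induction that

$$U_t\ge g_B(w_t)+\Lambda.\tag{7}$$

For $t=0$ this follows from Eq. (5). If it holds at $t-1$, then $U_{t-1}\ge\Lambda$ and so $\theta_t\in[0,1]$. For every batch $O$,

$$\begin{aligned}L_O(w_t)+\lambda B(O)+\Lambda&=(1-\theta_t)\big[L_O(w_{t-1})+\lambda B(O)+\Lambda\big]+z_t(O)+\theta_t\lambda B(O)+\theta_t\Lambda\\&\le(1-\theta_t)U_{t-1}+z_t(A_t)+\theta_t\lambda F(A_t)+\theta_t\Lambda=U_t.\end{aligned}$$

The inequality uses the induction hypothesis and Eq. (5). This proves Eq. (7). Since $0\le G\le2g_B$, it also gives $|r_t|\le1$.

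Steps 4–7 yield the identity

$$U_t-U_{t-1}=L_{A_t}(w_t)-L_{A_t}(w_{t-1})+\Lambda s_tr_t.$$

Both $\Delta_t$ and $A_t$ are fixed before $\tilde w_t$ is drawn. Hence Eq. (4) gives

$$\mathbb E[U_t-U_{t-1}]=\mathbb E\big[\langle q_t,\Delta_t\rangle+\Lambda s_tr_t\big].\tag{8}$$

Projected online gradient descent, started at $0$ with step $h$ and loss vectors $a_t$, satisfies
$$\sum_t\langle a_t,x_t-x\rangle\le\frac{\|x\|^2}{2h}+\frac h2\sum_t\|a_t\|^2$$
for every feasible $x$ (Zinkevich, 2003). Apply this to both updates in Step 9 over one block, with $\bar\nabla$ and $\zeta$ defined for that block:

$$\mathbb E\sum_t\langle q_t,\Delta_t\rangle\le DM\sqrt T-D\,\mathbb E\Big\|\sum_tq_t\Big\|\le2DM\sqrt T-DT\,\mathbb E\|\bar\nabla\|,\qquad\sum_ts_tr_t\le\sqrt T-T\zeta.$$

The second inequality holds because the gradient errors are martingale differences with second moment at most $M^2$. Substituting into Eq. (8), the change over the block satisfies

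$$\mathbb E[U_{\rm end}-U_{\rm start}]\le-\delta\,\mathbb E\big[\|\bar\nabla\|+M\zeta\big]+3\delta M/\sqrt T.$$

Now sum over blocks. Since $U_0\le g(w_0)+\Lambda$ and $U_{KT}\ge\Lambda$, the random block satisfies

$$\mathbb E\big[\|\bar\nabla\|+M\zeta\big]\le\frac{g(w_0)}{\delta K}+\frac{3M}{\sqrt T}\le\epsilon.$$

Finally, all points of the block lie within $DT=\delta$ of $\hat w$, and both $G(A,\cdot)$ and $g_B$ are $M$-Lipschitz. By Eq. (7), $\Lambda\le\delta M$ and $0\le1+r_t\le2$,

$$G(A_t,\hat w)\ge(1+r_t)U_{t-1}-\Lambda-\delta M\ge(1+r_t)\,g_B(\hat w)-4\delta M.$$

Averaging over $t\in\mathcal I$ gives the second part of Eq. (6). □

**Corollary 1.** *(Optimal ratio) Let the batch losses be $\beta$-smooth, $\gamma\in(0,0.1]$ and $\epsilon\le\gamma M$. With the subroutine of Proposition 1(ii), Algorithm 1 returns a $(1-1/e-2\gamma,\epsilon)$-equilibrium with probability at least $0.8$ after*

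$$O\Big(\frac{M^2(\beta+M)\,g(w_0)}{\epsilon^4}+\frac{M^2}{\epsilon^2}\Big)$$

*steps. With greedy, the same holds with ratio $1/2-\gamma$. No algorithm making polynomially many queries to $F$ attains a constant ratio above $1-1/e$.*

*Proof.* Repeat each call logarithmically many times and keep the best batch, so that with probability at least $0.9$ no call violates Eq. (5). In the analysis, replace any failed call by an exact maximizer.

Apply Theorem 1 with accuracy $\epsilon/20$ and $\delta=\epsilon/(4(\beta+M))$. By Markov's inequality, $\|\bar\nabla\|+M\zeta\le\epsilon/2$ with probability at least $0.9$. In that case $\|\mathbb E_\mu\nabla L_A(\hat w)\|\le\epsilon/2+\beta\delta\le\epsilon$. Also $\zeta\le\gamma$ and $4\delta M\le\epsilon$, so Eq. (6) gives the ratio.

With zero losses and large $\lambda$, sampling from an equilibrium approximately maximizes $F$. Beating $1-1/e$ by a constant takes exponentially many queries (Nemhauser & Wolsey, 1978; Vondrák, 2013). □

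**Remarks:** An equilibrium need not be a stationary point of $g$ itself. It confines the teacher's error to the value of the mixture, and the student's gradient has no error floor. The error in value is governed by $g-g_B\le(1/e+\gamma)\lambda F^*$, so it vanishes as diversity declines.

On benign landscapes the guarantee is global. Suppose that $\mathbb E_\mu L_A$ is within $\omega$ of its infimum at $\hat w$. For example, a Polyak–Łojasiewicz inequality for the mixtures gives $\omega=O(\epsilon^2)$. Then $\mathbb E_\mu G(A,\hat w)\le\inf g+\omega$, and Eq. (6) yields
$$(1-\zeta)\,g_B(\hat w)\le\inf g+\omega+4\delta M.$$
No condition number multiplies the teacher's error.

## 3 THE LIMIT OF MYOPIC TEACHERS

In this section we absorb $\lambda$ into $F$. A *myopic teacher* is a possibly randomized algorithm that receives $\ell\in\mathbb R^n$ and a value oracle for $F$, returns a batch $A_F(\ell)$, and keeps no state between calls. Its output law is measurable in $\ell$. Like the inner problem itself, the law is unchanged when one constant is added to all losses. The teacher has *ratio* $\alpha$ if, for all $F$ and all $\ell\ge0$,

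$$\mathbb E\big[\ell(A_F(\ell))+F(A_F(\ell))\big]\ge\alpha\,\mathrm{OPT},\qquad\mathrm{OPT}\triangleq\max_{|O|=k}[\ell(O)+F(O)].$$

Greedy is a myopic teacher with ratio $1-1/e$. We study noise-perturbed SGD,

$$A_j=A_F\big(\ell(w_j)+\sigma\mathcal N_j\big),\qquad w_{j+1}=w_j-h\big(\nabla L_{A_j}(w_j)+\xi_j\big).\tag{9}$$

The $\mathcal N_j$ are independent standard Gaussian vectors, and $\sigma$ may be arbitrarily small. The $\xi_j$ are any martingale differences with $\|\xi_j\|\le1$, possibly zero.

### 3.1 A Convergent Myopic Teacher

**Theorem 2.** *(Convergence at the threshold) There is a myopic teacher with ratio $1-\Omega$ that makes $O(nk)$ queries and has the following property. For all nonnegative, Lipschitz, smooth losses and all $\sigma\ge0$, iteration (9) satisfies*

$$\frac1S\sum_{j<S}\mathbb E\min_\mu\|\mathbb E_{A\sim\mu}\nabla L_A(w_j)\|^2=O\Big(\frac1{hS}+h\Big).$$

*Proof.* Run greedy on $F$ alone, obtaining elements $a_1,\dots,a_k$ with prefixes $S_j$. Set $f_{a_j}=F(a_j|S_{j-1})$, and $f_i=0$ for the other samples. Then $f(A)\le F(A)$ by monotonicity and submodularity. The teacher returns the $k$ largest entries of $\ell+f$, breaking ties by index.

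Let $\ell\ge0$, and let $\ell^*$ be the sum of its $k$ largest entries. The greedy bound is $F(S_j)\ge(1-(1-1/k)^j)F^*$ (Nemhauser et al., 1978). So a batch containing $S_j$ and the $k-j$ hardest samples has $(\ell+f)$-value at least
$$(1-j/k)\,\ell^*+\big(1-(1-1/k)^j\big)F^*.$$
Average over $j\sim\mathrm{Bin}(k,\Omega)$. Since $(1-\Omega/k)^k\le e^{-\Omega}=\Omega$, the average is at least $(1-\Omega)(\ell^*+F^*)\ge(1-\Omega)\mathrm{OPT}$.

If the batch losses are $\beta$-smooth, iteration (9) is the stochastic subgradient method for the nonnegative $\beta$-weakly convex function $\mathbb E\max_A[L_A(w)+\sigma\mathcal N(A)+f(A)]$. For such a function, with subgradient estimates of bounded second moment, Davis & Drusvyatskiy (2019) bound the average expected squared gradient of the Moreau envelope with parameter $1/(2\beta)$ by $O(1/(hS)+h)$.

If the envelope gradient has norm $\epsilon$ at $w_j$, then a point within $\epsilon/(2\beta)$ of $w_j$ has a subgradient of norm $\epsilon$. This subgradient is a mixture of batch gradients, and the same mixture has norm at most $3\epsilon/2$ at $w_j$. □

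For $\sigma=0$, that mixture is supported on maximizers of $\ell+f$ at the nearby point, so it forms a $(1-\Omega,O(\epsilon))$-equilibrium with $w_j$.

### 3.2 Better Teachers Circulate

Define the *work* of a teacher along a segment of loss vectors by

$$W_F(\ell,\ell')=\int_0^1\mathbb E\Big[(\ell'-\ell)\big(A_F(\ell+t(\ell'-\ell))\big)\Big]dt.$$

It is antisymmetric, and it is nonnegative when $\ell'\ge\ell$. For an exact teacher it equals the change in $\mathrm{OPT}$, so it sums to zero around every triangle.

**Lemma 1.** *For every $\gamma\in(0,1/2)$ there are $\rho,c>0$ and an integer $N$ such that the following holds for all large $k$ and $n=Nk$. Suppose that a myopic teacher makes at most $e^{ck}$ queries, and has expected value at least $(1-\Omega+\gamma)\mathrm{OPT}-\gamma/4$ for all $F$ and $\ell\ge0$. Then there are $F\le1$ and $\ell,\ell'\in[0,1/k]^n$ with*

$$W_F(0,\ell)+W_F(\ell,\ell')+W_F(\ell',0)>\rho.\tag{10}$$

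If there were no such triangle, work would define an approximate potential. Raising the losses on a diverse set must increase this potential. We then enlarge that set and make it redundant, in steps that the teacher cannot detect, while the potential barely decreases. Repeating this makes the potential impossibly large.

*Proof.* **Parameters.** Set

$$\eta=\frac\gamma4,\quad r=\Big\lceil\frac2{\eta^2}\Big\rceil,\quad d=\frac\eta r,\quad P=\eta^{-4},\quad J=\Big\lceil\frac{4(P+2)^{3/2}}{\eta d}\Big\rceil,\quad\tau=\frac d{2(J+1)},$$

$$b=\lceil2P/\tau\rceil,\qquad N=(r+b)b^{J+1},\qquad\rho=\frac{\eta^2}{4(J+2)},\qquad c=\frac{\tau^2}{4P}.$$

Choose uniformly at random $r$ mutually disjoint chains $O\subset C_0\subset\dots\subset C_J$ in $V$, with $|O|=k$ and $|C_j|=b^{j+1}k$. We use one chain per round. In round $i$, the symbols $O,C_j$ refer to the $i$th chain, and $D_1,\dots,D_{i-1}$ are the largest sets of the earlier chains. Write $S[X]=|S\cap X|/k$.

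**The functions.** Let $\psi(x)$ equal $0$ for $x\le0$, equal $x^2/(2d)$ on $[0,d]$, and equal $x-d/2$ for $x\ge d$. Define

$$p_j(x)=\tfrac jJ\,\psi\big(x-(j+1)\tau\big),$$
$$\tilde p_j(x,x')=\tfrac{j+1}J\,\psi\big(x+(x'-\tau)_+-(j+1)\tau\big)-\tfrac1J\,\psi\big(x-(j+1)\tau\big),$$
$$I(S)=S[V]+\eta\sqrt{S[V]}-\sum_{i'<i}p_J(S[D_{i'}]).$$

Let $u(x)=e^{-x}$ on $[0,\tau]$ and $u(x)=e^{-\tau}(1+\tau-x)$ on $[\tau,1]$. With $\mathrm{cap}(x)=\min\{1-\eta,x\}$, put

$$\begin{aligned}F_O(S)&=\mathrm{cap}\big(1-u(S[O])\,e^{S[O]-I(S)}\big),\\F_j(S)&=\mathrm{cap}\big(1-e^{p_j(S[C_j])-I(S)}\big),&&0\le j\le J,\\\tilde F_j(S)&=\mathrm{cap}\big(1-e^{\tilde p_j(S[C_j],\,S[C_{j+1}\setminus C_j])-I(S)}\big),&&0\le j<J.\end{aligned}$$

The function $F_0$ does not depend on the current chain, and $F_J$ is the next round's $F_0$. We need two facts, proved in Appendices 4.2 and 4.3.

**Proposition 2.** *These functions are normalized, monotone and submodular. They equal $1-\eta$ when $|S|\ge Pk$. Moreover:*

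- *$F_O(S)=F_0(S)$ if $S[O]\le\tau$;*
- *$\tilde F_j(S)=F_j(S)$ if $S[C_{j+1}\setminus C_j]\le\tau$;*
- *$\tilde F_j(S)=F_{j+1}(S)$ if $S[C_j]\le\tau$.*

**Proposition 3.** *Fix $F$, $\ell$ and $Y\subseteq V$. Let $X$ be a uniform subset of $Y$ of a given size at most $|Y|/b$. Suppose that $F^X(S)=F(S)$ whenever $S[X]\le\tau$ or $|S|\ge Pk$. Then the teacher's output laws on $(F,\ell)$ and $(F^X,\ell)$, averaged over $X$, differ by at most $\omega\triangleq e^{-ck}$ in total variation.*

**A diverse set forces positive work.** Let $\ell_X$ equal $\Omega/k$ on $D_1\cup\dots\cup D_{i-1}\cup X$ and zero elsewhere. We claim that

$$W_{F_O}(\ell_\emptyset,\ell_O)\ge\eta^2.\tag{11}$$

Consider $\ell=\ell_\emptyset+\frac tk\mathbf 1_O$ with $t\in[\Omega-\eta,\Omega]$. Since $u(1)\le\eta$, we have $F_O(O)=1-\eta$ and $\mathrm{OPT}\ge1+\Omega-2\eta$. The teacher's expected value is therefore at least

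$$(1-\Omega+4\eta)(1+\Omega-2\eta)-\eta\ge1-\Omega^2+3\eta.$$

For a batch $A$, let $y$ be the fraction of its elements outside $O\cup D_1\cup\dots\cup D_{i-1}$. We have $x-p_J(x)\le d$, so $I(A)-A[O]\le y+2\eta$. Convexity gives $u(x)\ge1-x$. Hence

$$\ell(A)+F_O(A)\le\Omega(1-y)+1-e^{-y}+A[O]+2\eta\le1-\Omega^2+A[O]+2\eta,$$

because the expression in $y$ is maximized at $y=\Omega$. Thus $\mathbb E\,A[O]\ge\eta$. The work in Eq. (11) is the integral of $\mathbb E\,A[O]$ over $t\in[0,\Omega]$, which proves the claim.

**The potential.** Suppose that Eq. (10) never holds. Put $\Phi(F,X)=W_F(0,\ell_X)\in[0,\Omega]$. For $X\subseteq X'$ we then have

$$\Phi(F,X')\ge\Phi(F,X)+W_F(\ell_X,\ell_{X'})-\rho\ge\Phi(F,X)-\rho.\tag{12}$$

Let $\bar\Phi$ denote the expectation over the chains. In each round, for $0\le j<J$,

$$\begin{aligned}\bar\Phi(F_O,\emptyset)&\ge\bar\Phi(F_0,\emptyset)-\omega,\\\bar\Phi(F_O,C_0)&\ge\bar\Phi(F_O,\emptyset)+\eta^2-2\rho,\\\bar\Phi(F_0,C_0)&\ge\bar\Phi(F_O,C_0)-\omega,\\\bar\Phi(\tilde F_j,C_j)&\ge\bar\Phi(F_j,C_j)-\omega,\\\bar\Phi(\tilde F_j,C_{j+1})&\ge\bar\Phi(\tilde F_j,C_j)-\rho,\\\bar\Phi(F_{j+1},C_{j+1})&\ge\bar\Phi(\tilde F_j,C_{j+1})-\omega.\end{aligned}$$

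The second line uses Eqs. (11) and (12) along $\emptyset\subset O\subset C_0$. The fifth uses Eq. (12). The others follow from Propositions 2 and 3, after conditioning on $D_1,\dots,D_{i-1}$. Write $V'$ for the complement of these sets.

- In the first line, $O$ is uniform in $V'$.
- In the third, given $C_0$, the set $O$ is uniform in $C_0$.
- In the fourth, given $C_j$, the set $C_{j+1}\setminus C_j$ is uniform in $V'\setminus C_j$.
- In the sixth, given $C_{j+1}$, the set $C_j$ is uniform in $C_{j+1}$.

In each case the hidden set has density at most $1/b$, and the conditioning fixes both the reference function and the loss vector.

For large $k$ we have $\omega\le\rho/2$. Summing the inequalities gives

$$\bar\Phi(F_J,C_J)-\bar\Phi(F_0,\emptyset)\ge\eta^2-(J+2)\rho-(2J+2)\omega\ge\eta^2/2.$$

Each round ends with the function and losses that start the next. After $r$ rounds the expected potential is at least $1>\Omega$, a contradiction. □

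### 3.3 Circulation Traps SGD

**Theorem 3.** *(Failure above the threshold) There is an absolute constant $c_0$ such that, for every $\gamma\in(0,1/2)$, some $c,\kappa_0>0$ and integer $N$ have the following property. Let $k$ be large and $n=Nk$. Take any myopic teacher with ratio $1-\Omega+\gamma$ and at most $e^{ck}$ queries per call, any $\sigma\in(0,n^{-2}]$ and any $H\ge1$. Then there are a function $F$, nonnegative $C^\infty$ losses on $\mathbb R^4$, a point $w_0$ and a number $h_0>0$ such that:*

*(a) If any mixture of batches has gradient norm below $\kappa_0$ at $w$, then $g(w)\le c_0$.*

*(b) For every $h\le h_0$ and every $S$, with probability at least $1-Se^{-h_0/h}$, iteration (9) has $L_A(w_j)\ge H$ for all batches $A$ and all $j\le S$.*

*(c) $g(w_0)\le H+c_0$. The Lipschitz and smoothness constants and $1/h_0$ are at most polynomial in $n/\sigma$, independently of $H$.*

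*Proof.* Regard the Gaussian perturbation as part of the teacher. By shift invariance, its input can be taken to lie between $\ell$ and $\ell+2\sigma\|\mathcal N\|_\infty\mathbf 1$. Its guarantee therefore drops by at most $2k\sigma\,\mathbb E\|\mathcal N\|_\infty\le2/\sqrt n\le\gamma/4$. Lemma 1 supplies $F,\ell,\ell'$.

Let $Z$ be the matrix with columns $\ell,\ell'$. For $u\in\mathbb R^2$, define $X(u)=\mathbb E\,Z^\top\mathbf 1_{A_F(Zu)}\in[0,1]^2$. Gaussian smoothing makes $X$ smooth, with derivatives of each fixed order bounded by a polynomial in $n/\sigma$.

Fix a smooth $1$-periodic curve $\Gamma$ that traverses the triangle $(0,0),(1,0),(0,1)$ in this order, slowing to a stop at the corners. Put

$$\varrho=\frac{\int_0^1\langle X(\Gamma),\Gamma'\rangle\,dt}{\int_0^1(1+\|\Gamma'\|^2)\,dt}.$$

The numerator is the left side of Eq. (10). Thus $\varrho$ is at least an absolute multiple of $\rho$, and $\varrho\le1$.

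**The losses.** Use coordinates $w=(t,u,s)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and write $v=u-\Gamma(t)$. Define

$$y(t)=\varrho\Gamma'(t)-X(\Gamma(t)),\qquad Q=1+\mathrm{Lip}(X)+\sup\|\Gamma'\|\,\sup\|y'\|,$$

$$R(t,u)=\int_0^t\big(\varrho+\langle y,\Gamma'\rangle\big)+\langle y(t),v\rangle+\frac Q2\|v\|^2.$$

By the choice of $\varrho$, the integral is periodic in $t$. Differentiating gives

$$\partial_tR=\varrho+\langle y'-Q\Gamma',v\rangle,\qquad\nabla_uR=y+Qv.\tag{13}$$

Choose an inverse-polynomial $a>0$ such that $3aQ\le1$, and such that $\partial_tR\ge\varrho/2$ whenever $\|v\|^2\le2a$. On $\|v\|^2\le3a$ we have $k|(Zu)_i|+|R|\le c_1$ for an absolute constant $c_1$.

Fix smooth nondecreasing functions $\phi,\Theta\ge0$. Take $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. Take $\Theta$ constant on $(-\infty,0]$, with $\Theta(x)=x$ for $x\ge1$. Set

$$\Psi(v,s)=\int_0^s\Big[x+(1-x)\,\phi\Big(\frac{\|v\|^2+x^2}a\Big)\Big]dx.$$

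Then $\Psi=s^2/2$ when $\|v\|^2+s^2\le a$, and $\partial_s\Psi=1$ when $\|v\|^2+s^2\ge2a$. Only points with $\|v\|,|x|\le\sqrt{2a}\le1$ contribute to $\nabla_v\Psi$, so $\|\nabla_v\Psi\|\le8\sup\phi'$. Let $\kappa=\varrho/(32\sup\phi'\,\sup\|\Gamma'\|)$. Then $\kappa\le\varrho/4$ and $\kappa|\partial_t\Psi|\le\varrho/4$. Also $\kappa\ge\kappa_0$ for some $\kappa_0>0$ depending only on $\gamma$. The losses are

$$L_i(w)=\Big(1-\phi\Big(\frac{\|v\|^2}a-1\Big)\Big)\Big((Zu)_i+\frac{R+c_1}k\Big)+\frac{\Theta(H+\kappa\Psi)}k.$$

The first factor is $1$ for $\|v\|^2\le2a$ and $0$ for $\|v\|^2\ge3a$. So the losses are nonnegative, and their first two derivatives are polynomially bounded. Moreover,

$$\Theta(H+\kappa\Psi)\le L_A\le g\le\Theta(H+\kappa\Psi)+2c_1+1.\tag{14}$$

Take $c_0=2c_1+2$ and $w_0=(0,\Gamma(0),0)$. This gives (c), except for the bound on $h_0$ obtained below.

**Part (a).** If $g(w)>c_0$, then $H+\kappa\Psi>1$ by Eq. (14). When $\|v\|^2+s^2\ge2a$, every batch has $\partial_sL_A=\kappa$. Otherwise every batch has $\partial_tL_A=\partial_tR+\kappa\,\partial_t\Psi\ge\varrho/4\ge\kappa$. In both cases every mixture has gradient norm at least $\kappa$.

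**Part (b).** Let $Y=\|v\|^2+s^2$. While $Y\le a$, all batch losses are at least $H$, and the loss vector is $Zu$ plus a common constant. The expected gradient is then
$$\big(\partial_tR,\;X(u)+y+Qv,\;\kappa s\big),$$
and the noise around it has norm at most $3$. To first order in $h$, the expected change of $v$ is $-h(X(u)+y+Qv-\Gamma'\partial_tR)$. By Eq. (13), the vector in parentheses equals

$$X(\Gamma+v)-X(\Gamma)+Qv-\Gamma'\langle y',v\rangle+Q\,\Gamma'\langle\Gamma',v\rangle.$$

By the choice of $Q$, its inner product with $v$ is at least $\|v\|^2$. Hence, for $h\le1$ and as long as $Y_j\le a$,

$$Y_{j+1}\le(1-2\kappa h)Y_j+h\chi_j+c_2h^2.$$

Here $c_2$ is polynomially bounded, and the $\chi_j$ are martingale differences bounded by an absolute constant $c_3$. Set $\chi_j=0$ once $Y$ has exceeded $a$. Since $Y_0=0$, a first exit at step $j$ requires

$$a<\frac{c_2h}{2\kappa}+h\sum_{i<j}(1-2\kappa h)^{j-1-i}\chi_i.$$

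Let $h_0=\min\{1,\ \kappa a/c_2,\ \kappa a^2/(4c_3^2)\}$. For $h\le h_0$, the first term is at most $a/2$. In the second term, the squared bounds on the summands total at most $c_3^2h/(2\kappa)$. By Azuma's inequality, it exceeds $a/2$ with probability at most $\exp(-\kappa a^2/(4c_3^2h))\le e^{-h_0/h}$. A union bound over $j\le S$ finishes the proof. □

**Remarks:** By (a), (c) and Corollary 1, Algorithm 1 reaches $g\le c_0$ on these instances in $H\cdot\mathrm{poly}(n/\sigma)$ steps, with probability at least $0.8$. For small steps, the teacher of Theorem 2 also reaches this level. The separation is thus in the training objective itself, and the threshold $1-\Omega$ is exact.

For $H>c_0$, every subgradient of $g$ at every trapped iterate has norm at least $\kappa_0$. So the expectation that noise-perturbed SGD with greedy selection finds a local solution in polynomial time is false for iteration (9) with step sizes polynomially small in the target accuracy. The hard losses depend on the teacher and on $\sigma$, and the theorem makes no claim about large steps.

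## 4 APPENDIX

### 4.1 PROOF OF PROPOSITION 1

*Proof.* (i) This is the scaling argument of Nikolakaki et al. (2021). Let greedy choose $A=\{a_1,\dots,a_k\}$, with prefixes $S_j$. Order $O$ so that $o_j=a_j$ whenever $a_j\in O$. Then $o_j$ is available at step $j$, so

$$z_{a_j}+\tfrac\nu2F(a_j|S_{j-1})\ge z_{o_j}+\tfrac\nu2F(o_j|S_{j-1})\ge z_{o_j}+\tfrac\nu2F(o_j|A).$$

Summing over $j$ and using $\sum_jF(o_j|A)\ge F(O)-F(A)$ gives Eq. (5).

(ii) We use Theorem 3.1 of Sviridenko et al. (2017). Given $\epsilon'>0$, a nonnegative monotone submodular $f$, a linear $z$ of arbitrary sign and a matroid, it finds in polynomial time, with high probability, a base $A$ such that
$$f(A)+z(A)\ge(1-1/e)f(O)+z(O)-O(\epsilon')\,\hat v$$
for every base $O$. Here $\hat v=\max_i\max\{f(\{i\}),|z_i|\}$.

We must remove the dependence of the error on $z$. Let $v=\nu\max_iF(\{i\})\le\nu F^*$, and let $\bar z$ be the $k$th largest entry of $z$. Put $V_+=\{i:z_i>\bar z+v\}$ and $V_-=\{i:z_i<\bar z-v\}$. Every batch maximizing $z+(1-1/e)\nu F$ contains $V_+$ and avoids $V_-$. Otherwise one exchange would gain more than $v$ in the first term and lose at most $v$ in the second.

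Apply the cited theorem on $V\setminus(V_+\cup V_-)$, with $f(S)=\nu(F(S\cup V_+)-F(V_+))$, weights $z_i-\bar z$, and the uniform matroid of rank $k-|V_+|$. Now $\hat v\le v$. Adding $V_+$ to the output gives Eq. (5) when $\epsilon'$ is a small multiple of $\gamma$.

The bounds on $g_B$ follow from $L_O\ge0$ and $\lambda F^*\le g$. □

### 4.2 PROOF OF PROPOSITION 2

*Proof.* The function $\psi$ is convex, nondecreasing and $1$-Lipschitz, and $\psi'$ is $(1/d)$-Lipschitz. Let $\hat I(S)$ denote the negative of the exponent in any of the three definitions. Adding an element raises $S[V]$ by $1/k$. It affects at most one subtracted term, and raises that term by at most $1/k$. So $\hat I$ is normalized and monotone, and $\hat I(S)\ge\eta\sqrt{S[V]}$.

Since $u$ is positive and nonincreasing with $u(0)=1$, all the functions are normalized and monotone. If $|S|\ge Pk$, then $e^{-\hat I(S)}\le e^{-1/\eta}\le\eta$, so they equal $1-\eta$.

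Submodularity can be checked on each square $S,\ S+x,\ S+x',\ S+x+x'$. This is trivial for $|S|\ge Pk$, so assume $|S|<Pk$. A convex nondecreasing function of a nondecreasing supermodular function is supermodular. Hence every term of $\hat I$ is submodular, except the term $\frac1J\psi(S[C_j]-(j+1)\tau)$ in $\tilde F_j$. The second difference of that term is at most $1/(Jdk^2)$. The second difference of $\eta\sqrt{S[V]}$ is at most $-\eta/(4(P+2)^{3/2}k^2)$. By the choice of $J$, the function $\hat I$ is submodular on the square.

It follows that $e^{-\hat I}$ is nonnegative, nonincreasing and supermodular on the square. So is $u(S[O])$, and a product of two such functions has the same three properties. Subtracting from $1$ and applying the concave nondecreasing map $\mathrm{cap}$ gives submodularity.

The first identity holds because $u(x)e^x=1$ for $x\le\tau$. The second holds because $\tilde p_j(x,x')=p_j(x)$ for $x'\le\tau$. For the third, let $x\le\tau$, so that the second term of $\tilde p_j$ vanishes. If $x'\ge\tau$, the first term equals $p_{j+1}(x+x')$. If $x'<\tau$, both the first term and $p_{j+1}(x+x')$ are zero. □

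### 4.3 PROOF OF PROPOSITION 3

*Proof.* Fix the teacher's randomness and run it on $(F,\ell)$. Its queries do not depend on $X$. For a query $S$ with $|S|<Pk$, the count $|S\cap X|$ is hypergeometric, with at most $Pk$ draws and mean at most $Pk/b\le\tau k/2$. Hoeffding's inequality for sampling without replacement gives

$$\Pr\big(S[X]>\tau\big)\le\exp\big(-\tau^2k/(2P)\big)=e^{-2ck}.$$

There are at most $e^{ck}$ queries. So, except with probability $e^{-ck}$, the two functions agree on all of them and the two runs coincide. □
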